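# Compression with Actions via an Exchange Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compression with actions, an encoder sees an i.i.d. state sequence in advance and steers, at a cost, a memoryless channel whose output must be described losslessly to a decoder with side information. We give a short proof of the rate-cost formula of Zhao, Chia and Weissman in its original finite-alphabet setting. Achievability follows from one exchange inequality for an optimal list code, followed by binning. It uses no auxiliary codebook, no joint typicality, and no covering, packing or matching lemma. The converse is a telescoping form of the original one, and it also covers the causal case.

## I. Introduction

A lossy compressor can be thought of as replacing its source by a sequence that is cheaper to describe, and then describing that sequence exactly. Suppose that the replacement is noisy. An action encoder observes a state sequence $S^n$ and chooses actions $A^n$, and a channel turns the two into $Y^n$. A separate compressor, which sees only $Y^n$, must convey it to a decoder holding side information $Z^n$. How many bits are needed under a budget on the cost? Zhao, Chia and Weissman [1, Theorem 1] showed that the answer is the minimum of $I(V;S|Z)+H(Y|V,Z)$ over the auxiliary variables $V$ and action rules that meet the budget.

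Their achievability proof covers $S^n$ with a random codebook of $V^n$ sequences. The selected codeword must be shown to remain jointly typical with $(Y^n,Z^n)$. Since the compressor need not be able to identify that codeword, the decoder searches the whole codebook, and the false matches are counted with typical-set estimates [2]. The shortest alternative that we know of is to specialize the network theorem of Liu and Li [3], with $V^n$ decoded non-uniquely. That route avoids typicality, but it rests on the Poisson functional representation [4], the generalized Poisson matching lemma [5], and a further refinement lemma [3].

In this paper we dispense with the $V^n$ codebook. We choose the action encoder, together with a list of candidate outputs for each $z^n$, to minimize a loss plus a penalty on list size. Every sequence $v^n$ and threshold $t$ suggest a modification of this choice, and no modification can improve it. Integrating this inequality over $t$ and summing over $v^n$ bounds the loss. This one step replaces the covering, joint typicality and codebook search arguments of [1], or the three Poisson lemmas of the other route. What remains is the law of large numbers and a one-line binning bound.

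The argument borrows from several places. Extremal constructions of codes go back to Feinstein [6]. Averaging the inequalities satisfied by a local optimum is standard in facility location; see [7]. Pairs of a label and a threshold come from the rounding scheme of Kleinberg and Tardos [8], and Kumar [9] turns such rounding schemes into local moves. Enlarging the receiver's probabilities by a fixed factor and then hashing resembles the sampling protocol of Braverman and Rao [10]. Treating the whole rate as one information density follows [5], and binning $Y^n$ is Cover's method [11], used as in [1]. Our contribution is the exchange proof of achievability. The converse keeps the auxiliary variable of [1] and uses telescoping in place of the Csiszár sum identity, as in Kramer [12].

Section II sets up the problem. Section III proves the theorem, including the cardinality bound stated in [1], and then treats causal state observation. Section IV concludes.

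## II. Definitions

All alphabets are finite, and logarithms are to base 2. The pairs $(S_i,Z_i)$ are i.i.d. with law $p(s,z)$, and we discard letters of $\mathcal S$ and $\mathcal Z$ that have probability zero. Given $(A^n,S^n,Z^n)$, the output $Y^n$ has law $\prod_i p(y_i|a_i,s_i)$. The cost $\Lambda(a,s,y)$ is real valued, and on sequences $\Lambda$ denotes its per-letter average.

### A. Non-causal observation of the state sequence

An $(n,2^{nR})$ code has three deterministic parts:

- an action encoder $f_a:\mathcal S^n\to\mathcal A^n$, which produces $A^n=f_a(S^n)$;
- a compressor $f_c:\mathcal Y^n\to\{1,\dots,\lfloor 2^{nR}\rfloor\}$, which produces $M=f_c(Y^n)$;
- a decoder $f_d$, which produces $\hat Y^n=f_d(M,Z^n)$.

The pair $(R,B)$ is *achievable* if some sequence of such codes has
$$
P_e:=\mathrm P(\hat Y^n\ne Y^n)\to0
\qquad\text{and}\qquad
\limsup_{n\to\infty}\mathrm E\Lambda(A^n,S^n,Y^n)\le B .
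$$
The *rate-cost function* is $R(B)=\inf\{R:(R,B)\text{ is achievable}\}$. An infimum or minimum over the empty set is $+\infty$.

### B. Causal observation of the state sequence

The only change is that $A_i$ must be a function of $S^i$.

## III. Lossless case

Besides elementary properties of entropy, the proofs use three textbook facts.

- *Law of large numbers.* Averages of bounded i.i.d. variables converge to their mean in $L^1$, hence in probability.
- *Fano's inequality.* $H(Y^n|M,Z^n)\le 1+nP_e\log|\mathcal Y|$.
- *Carathéodory's theorem.* The convex hull of a compact set in a $d$-dimensional affine space is compact, and each of its points is a mixture of at most $d+1$ points of the set.

### A. Lossless, non-causal compression with action

**Theorem 1 (Non-causal rate-cost function [1]).** *In the setting of Section II-A,*
$$
R(B)=\min_{p(v|s),\,f:\ \mathrm E\Lambda(A,S,Y)\le B}\ I(V;S|Z)+H(Y|V,Z), \tag{1}
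$$
*where $V$ takes finitely many values and the joint law is*
$$
p(s,z)\,p(v|s)\,1\{a=f(s,v)\}\,p(y|a,s). \tag{2}
$$
*Whenever the constraint can be met, the minimum is attained with $|\mathcal V|\le|\mathcal S|+2$.*

*Remark:* The problem reduces to rate-distortion coding when $Y=A$ and $Z$ is constant, and to Slepian–Wolf coding when there is only one action. The proof assumes neither of those coding theorems.

### Proof of achievability for Theorem 1

Fix a law (2) with $\mathrm E\Lambda\le B$, and let $\rho=I(V;S|Z)+H(Y|V,Z)$. For $\epsilon>0$, put
$$
\gamma=2^{n(\rho+\epsilon)},\qquad K=2^{n(\rho+2\epsilon)},\qquad R=\rho+3\epsilon .
$$
Bold letters denote sequences of length $n$. On sequences, $f$ acts letter by letter and $p$ refers to the $n$-fold product of (2). Write
$$
\Delta=\big(\Lambda(\mathbf A,\mathbf S,\mathbf Y)-B\big)^+
$$
for the excess cost. It is at most a constant $c$ that does not depend on $n$. Let $\mathrm E_{\mathbf s,\mathbf a}$ denote expectation when the state is $\mathbf s$ and the action is $\mathbf a$, so that $(\mathbf Z,\mathbf Y)\sim\prod_i p(z_i|s_i)p(y_i|a_i,s_i)$.

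#### Code construction

A *list code* is an action encoder $f_a$ together with a set $L(\mathbf z)\subseteq\mathcal Y^n$ for each $\mathbf z$. Its *loss* in state $\mathbf s$ is
$$
e(\mathbf s)=\mathrm E_{\mathbf s,f_a(\mathbf s)}\big[\,1\{\mathbf Y\notin L(\mathbf Z)\}+\Delta\,\big].
$$
Among the finitely many list codes, choose one that minimizes
$$
J=\mathrm E\,e(\mathbf S)+\frac1K\,\mathrm E|L(\mathbf Z)| .
$$
Empty lists give $J\le1+c$, so the minimizer satisfies
$$
\mathrm E|L(\mathbf Z)|\le(1+c)K. \tag{3}
$$
Then assign each $\mathbf y\in\mathcal Y^n$ independently and uniformly to one of $\lfloor2^{nR}\rfloor$ bins.

#### Encoding and decoding

- The action encoder applies $f_a$.
- The compressor sends the bin index of $\mathbf Y$.
- The decoder outputs the first member of $L(\mathbf Z)$ in that bin, or a fixed sequence if there is none.

#### Analysis of probability of error and cost

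*Step 1: the exchange.* Fix $\mathbf v\in\mathcal V^n$ and $t>0$, and modify the list code in two ways:

- in every state $\mathbf s$ with $p(\mathbf v|\mathbf s)\ge t$, switch to the action $f(\mathbf s,\mathbf v)$;
- to every list $L(\mathbf z)$, add all $\mathbf y$ with $\gamma\,p(\mathbf v,\mathbf y|\mathbf z)\ge t$.

In a state that does not switch, the loss cannot increase, because the lists only grow. In a state that switches, $\mathbf y$ can be missing from the new list only if $\gamma\,p(\mathbf v,\mathbf y|\mathbf z)<t\le p(\mathbf v|\mathbf s)$. The new loss there is therefore at most
$$
\ell(\mathbf s,\mathbf v):=\mathrm E_{\mathbf s,f(\mathbf s,\mathbf v)}\big[\,1\{\gamma\,p(\mathbf v,\mathbf Y|\mathbf Z)<p(\mathbf v|\mathbf s)\}+\Delta\,\big],
$$
which does not depend on $t$. Since the modification cannot decrease $J$,
$$
\sum_{\mathbf s}p(\mathbf s)\,1\{p(\mathbf v|\mathbf s)\ge t\}\,\big[e(\mathbf s)-\ell(\mathbf s,\mathbf v)\big]
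\ \le\ \frac1K\sum_{\mathbf z,\mathbf y}p(\mathbf z)\,1\{\gamma\,p(\mathbf v,\mathbf y|\mathbf z)\ge t\}. \tag{4}
$$
Integrate over $t>0$, using $\int_0^\infty1\{x\ge t\}\,dt=x$ for $x\ge0$, and sum over $\mathbf v$. The right side becomes $\gamma/K=2^{-n\epsilon}$, and we obtain
$$
\mathrm E\,e(\mathbf S)\le\delta_n+2^{-n\epsilon},
\qquad\text{where }\ \delta_n:=\sum_{\mathbf s,\mathbf v}p(\mathbf s,\mathbf v)\,\ell(\mathbf s,\mathbf v). \tag{5}
$$

*Step 2: the law of large numbers.* The number $\delta_n$ does not involve the code. With $(S_i,Z_i,V_i,A_i,Y_i)$ drawn i.i.d. from (2), its definition reads
$$
\delta_n=\mathrm P\left(\frac1n\sum_{i=1}^n\log\frac{p(V_i|S_i)}{p(V_i,Y_i|Z_i)}>\rho+\epsilon\right)
+\mathrm E\left(\frac1n\sum_{i=1}^n\Lambda(A_i,S_i,Y_i)-B\right)^{+}.
$$
The logarithm is bounded on the support of (2). By the Markov chain $V-S-Z$, its mean is
$$
H(V,Y|Z)-H(V|S)=H(V|Z)-H(V|S,Z)+H(Y|V,Z)=\rho .
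$$
The cost has mean at most $B$. Hence $\delta_n\to0$, and (5) gives $\mathrm E\,e(\mathbf S)\to0$.

*Step 3: binning.* The decoder errs only if $\mathbf Y\notin L(\mathbf Z)$ or another member of $L(\mathbf Z)$ shares the bin of $\mathbf Y$. The bin assignment is independent of $(\mathbf Y,\mathbf Z)$. By (3), on average over assignments, and so for some fixed assignment,
$$
P_e\le\mathrm E\,e(\mathbf S)+\frac{(1+c)K}{\lfloor2^{nR}\rfloor}\longrightarrow0 .
$$
The expected cost does not depend on the bins and is at most $B+\mathrm E\Delta\le B+\mathrm E\,e(\mathbf S)$. Thus $(\rho+3\epsilon,B)$ is achievable for every $\epsilon>0$. ∎

*Remark:* The code depends on the auxiliary variable only through the number $\rho$. No terminal selects a sequence $V^n$, so the question of whether the compressor or decoder can recover it does not arise.

### Proof of converse for Theorem 1

Let $\mathcal D$ be the set of pairs $\big(\mathrm E\Lambda,\ I(V;S|Z)+H(Y|V,Z)\big)$ arising from laws of the form (2). The following routine lemma is proved in the Appendix. Its second part is also observed in [1].

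**Lemma 1.**

1. *The set $\mathcal D$ is convex and compact, and each of its points is attained with $|\mathcal V|\le|\mathcal S|+2$.*
2. *For any law $p(s,z)p(v|s)p(a|s,v)p(y|a,s)$ with $V$ finite, there is $(b,r)\in\mathcal D$ with $b=\mathrm E\Lambda$ and $r\le I(V;S|Z)+H(Y|V,Z)$.*

*Both parts remain true if $V$ is required throughout to be independent of $S$.*

Part 1 gives the attainment and cardinality claims of Theorem 1. Now take a sequence of codes achieving $(R,B)$, and define
$$
V_i=(Y^{i-1},S_{i+1}^n,Z^{i-1},Z_{i+1}^n),\qquad h_i=H(Y^i,S_{i+1}^n|Z^n).
$$
For some $\epsilon_n\to0$,
$$
\begin{aligned}
n(R+\epsilon_n)&\overset{(a)}{\ge}H(Y^n|Z^n)=h_0+\sum_{i=1}^n(h_i-h_{i-1})\\
&\overset{(b)}{=}\sum_{i=1}^n\big[H(S_i|Z_i)+H(Y_i|V_i,Z_i)-H(S_i|V_i,Z_i)\big]\\
&=\sum_{i=1}^n\big[I(V_i;S_i|Z_i)+H(Y_i|V_i,Z_i)\big].
\end{aligned}\tag{6}
$$
Step (a) combines $H(M)\le nR$ with Fano's inequality. In (b), $h_0=\sum_iH(S_i|Z_i)$ because the source is i.i.d., and the chain rule cancels the term $H(Y^{i-1},S_{i+1}^n|Z^n)$ common to $h_i$ and $h_{i-1}$.

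The actions depend only on $S^n$, and the source and channel are memoryless. Hence $Z_i-S_i-(V_i,A_i)$ and $Y_i-(A_i,S_i)-(V_i,Z_i)$ are Markov chains, and part 2 of Lemma 1 applies to each summand of (6). Averaging the resulting $n$ points of the convex set $\mathcal D$ gives $(b_n,r_n)\in\mathcal D$ with
$$
b_n=\mathrm E\Lambda(A^n,S^n,Y^n),\qquad r_n\le R+\epsilon_n .
$$
By compactness, these points have a limit point $(b,r)\in\mathcal D$, and it satisfies $b\le B$ and $r\le R$. So $R$ is at least the minimum in (1). ∎

*Remark:* The compressor enters (6) only through $H(M)\le nR$. As noted in [1], giving it $Z^n$ therefore leaves $R(B)$ unchanged.

### B. Lossless, causal compression with action

The causal formula has a separate converse in [1], but it also follows from (6).

**Theorem 2 (Causal rate-cost function [1]).** *In the setting of Section II-B, $R(B)$ is the minimum of $H(Y|V,Z)$ over the laws (2) with $V$ independent of $S$ and $\mathrm E\Lambda\le B$. It suffices to take $|\mathcal V|\le|\mathcal S|+2$.*

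*Proof of achievability:* We use time sharing, as in [1]. Draw $\mathbf v$ i.i.d. from $p(v)$, independently of the source, and set
$$
A_i=f(S_i,v_i),\qquad L(\mathbf z)=\{\mathbf y:\ p(\mathbf y|\mathbf v,\mathbf z)\ge2^{-n(H(Y|V,Z)+\epsilon)}\}.
$$
The actions are causal, and each list has at most $2^{n(H(Y|V,Z)+\epsilon)}$ members. Averaged over $\mathbf v$, the loss $\mathrm E\,e(\mathbf S)$ tends to zero by the law of large numbers. Fix a $\mathbf v$ that does no worse than the average, and bin as in Step 3 at rate $H(Y|V,Z)+2\epsilon$.

*Proof of converse:* With causal actions, $Y^{i-1}$ is generated from $S^{i-1}$ and channel noise alone. Thus $V_i$ is independent of $(S_i,Z_i)$, and the mutual information terms in (6) vanish. The independent version of Lemma 1 finishes the argument as before and gives the cardinality bound. ∎

## IV. Conclusion and future directions

The direct part of the rate-cost theorem for compression with actions comes down to inequality (4), which says that an optimal list code gains nothing from an exchange. The auxiliary variable serves only to index and weight the exchanges. We have not treated lossy reconstruction of $Y^n$ with non-causal state knowledge, for which [1] gives upper bounds on the rate. It would be interesting to know whether a richer family of exchanges improves those bounds.

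## Appendix: Proof of Lemma 1

*Part 1.* For a law $\pi$ on $\mathcal S$ and a map $g:\mathcal S\to\mathcal A$, let
$$
x(\pi,g)=\big(\pi,\ \mathrm E\Lambda,\ H(Y|Z)-H(S|Z)\big),
$$
computed under $\pi(s)p(z|s)1\{a=g(s)\}p(y|a,s)$. This is continuous in $\pi$, and there are finitely many $g$. The points $x(\pi,g)$ therefore form a compact set in an affine space of dimension $|\mathcal S|+1$. Let $\mathcal C$ be its convex hull.

A law (2) is the same thing as a mixture $\sum_vp(v)\,x(\pi_v,g_v)$ whose first component is $p_S$, through the correspondence $\pi_v=p_{S|V}(\cdot|v)$ and $g_v=f(\cdot,v)$. The mixture equals
$$
\big(p_S,\ \mathrm E\Lambda,\ I(V;S|Z)+H(Y|V,Z)-H(S|Z)\big),
$$
where $H(S|Z)$ is now the constant determined by the source. So $\mathcal D$ is a translate of the slice of $\mathcal C$ at $\pi=p_S$, and Carathéodory's theorem gives the claims.

*Part 2.* Given $V=v$, and independently of $(S,Z)$, draw a random map $G:\mathcal S\to\mathcal A$ with independent values $G(s)\sim p(a|s,v)$. Put $A=G(S)$ and draw $Y$ from the channel. This reproduces the given law of $(S,Z,V,A,Y)$, and it has the form (2) with auxiliary variable $(V,G)$. The cost is unchanged, while
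$$
I(V,G;S|Z)=I(V;S|Z),\qquad H(Y|V,G,Z)\le H(Y|V,Z).
$$

*Independent version.* In part 1, fix $\pi=p_S$ throughout. In part 2, $(V,G)$ is independent of $S$ whenever $V$ is. ∎

## References

[1] L. Zhao, Y.-K. Chia and T. Weissman, "Compression with actions," arXiv:1204.2331, 2012.

[2] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[3] Y. Liu and C. T. Li, "One-shot coding over general noisy networks," arXiv:2402.06021, 2024.

[4] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[5] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616, 2018.

[6] A. Feinstein, "A new basic theorem of information theory," *IRE Trans. Inf. Theory*, vol. 4, 1954.

[7] A. Gupta and K. Tangwongsan, "Simpler analyses of local search algorithms for facility location," arXiv:0809.2554, 2008.

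[8] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, vol. 49, 2002.

[9] M. P. Kumar, "Rounding-based moves for metric labeling," in *Advances in Neural Information Processing Systems 27*, 2014.

[10] M. Braverman and A. Rao, "Information equals amortized communication," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] T. M. Cover, "A proof of the data compression theorem of Slepian and Wolf for ergodic sources," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[12] G. Kramer, "Teaching IT: An identity for the Gelfand–Pinsker converse," *IEEE Information Theory Society Newsletter*, vol. 61, 2011.
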